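# A SHARP WORST-CASE ACCURACY THRESHOLD FOR REPAIRING TEAMS OF INDEPENDENT AGENTS VIA FAILURE ATTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a team of agents fails, a judge assigns blame and some of the work is redone. We determine how often the judge must be right for this loop to scale. In our model, $n$ agents produce independent drafts, which a coordinator may store and recombine. Success and failure are observed reliably. Each accusation is valid with probability at least $\alpha$ and adversarial otherwise. Suppose each agent errs with probability at most $\kappa_1$ and is party to at most $\kappa_2$ broken pairwise agreements in expectation. Then the worst-case threshold is exactly

$$\alpha^\star=\big(\sqrt{\kappa_2}+\sqrt{\kappa_1+\kappa_2}\big)^2 .$$

Above it, an efficient coordinator that knows these bounds succeeds in $O(n\log^3 n)$ attempts on bounded-degree teams. It does not need to know who interacts with whom, and the judge may blame individuals for broken agreements. For $\alpha<\min\{\alpha^\star,1\}$, every coordinator needs $e^{\Omega(n)}$ attempts on some team that a perfect judge would let it repair in $O(n)$. We also give the threshold for interactions of any bounded size, and linear-cost repair for known workflows. The results amount to an algorithmic Lovász Local Lemma whose violation oracle may be wrong most of the time.

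## 1 INTRODUCTION

Collaborating coding agents often fail because individually reasonable contributions do not fit together (Khatua et al., 2026). If every contribution carries a constant independent risk, a team of $n$ agents succeeds at the first attempt with exponentially small probability. A large team must therefore locate its failures and redo part of its work, typically on the word of an unreliable language model.

Anonymous (2027) separate an agent's competence from a pair's compatibility. They prove that both can be estimated from failure labels passed through a known invertible confusion matrix, and conclude that an informative judge suffices even if it is inaccurate. They also find a bias: the four models they test recognize a broken agreement in only 19% to 59% of cases, and mostly blame the implementer instead.

Their theorem concerns estimation for plans with at most two agents. It also assumes that, given the cause, label errors are independent of the work being judged. This leaves open whether such a judge can lead a large team to a working result when its errors do depend on the work, and what the bias costs.

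**Repair has a threshold.** We answer both questions for teams whose members draft independently. There is an explicit accuracy $\alpha^\star$, independent of team size, at which the worst-case cost for bounded-degree teams drops from exponential to nearly linear. The bias does not move it. A judge that names one party to a failure, on an unknown interaction graph, has the same worst-case threshold as a judge that names the exact failure on a known graph.

**Contributions.** **(1)** The exact threshold for interactions of any bounded size, with an efficient coordinator above it and an exponential lower bound below it (Theorem 1). **(2)** An exchange rate for every known workflow: in the worst case, a judge that names failures with accuracy $\alpha$ is worth a perfect judge with failure probabilities $1/\alpha$ times larger (Theorem 2). **(3)** A weighted local lemma, valid up to Shearer's bound, which makes individual blame sufficient (Lemma 1). **(4)** A proof that simply redoing the accused work can fail far above the threshold (Proposition 1).

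**Related work.** With a perfect judge, redoing the accused work is the algorithm of Moser & Tardos (2010) for the Lovász Local Lemma. Kolipaka & Szegedy (2011) showed that it works up to the bound of Shearer (1985), and He et al. (2017) studied the exact existence region for independent variables. Bei et al. (2013) study hidden constraints accessed through a truthful violation oracle.

The closest noisy result is that of Achlioptas et al. (2017). Their controller is memoryless, and their noise may also alter the state, which ours does not. Their sufficient condition degrades with the product of the noise rate and the number of flaws that noisy steps can introduce. When false accusations can land anywhere, that number grows with $n$, so at fixed local failure rates the tolerated noise vanishes. We tolerate a constant noise rate, which can be close to one, and show that it is optimal.

Our build-selection rule is an instance of partial resampling (Harris & Srinivasan, 2019), analyzed here with Kolipaka and Szegedy's stable-set sequences. Our weight update follows Littlestone (1988) and Herbster & Warmuth (2001). For language agents, Xu et al. (2026) give learning guarantees under unbiased feedback and a known verifier, Li et al. (2026) learn latent constraints from language feedback, and Luan et al. (2026) study repair empirically.

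## 2 PROBLEM FORMULATION

**Drafts and checks.** Each call to agent $i\in[n]$ returns an independent *draft* with law $\mu_i$. A *build* $x=(x_1,\dots,x_n)$ contains one draft per agent.

**Definition 1 (Team).** A *workflow* $H$ is a family of nonempty subsets of $[n]$, called *checks*. Each check has at most $r$ members, and each agent belongs to at most $\Delta$ checks. A *team* consists of a workflow, the laws $\mu_i$, and a measurable failure set $B_e$ for each check. Check $e$ *fails* if $x_e=(x_i)_{i\in e}\in B_e$. A build *succeeds* if no check fails. The team has *load* $\kappa=(\kappa_1,\dots,\kappa_r)$ if, for a build of fresh drafts,

$$\sum_{e\ni i,\ |e|=s}\Pr(e\text{ fails})\le\kappa_s\qquad\text{for all } i \text{ and } s.$$

The pair plan of Anonymous (2027) is the case $n=2$. Its implementation, verification and interaction checks fail with probabilities $1-a_i$, $1-b_j$ and $a_ib_j(1-k_{ij})$.

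**Definition 2 (Judge).** After a failed submission, the judge issues one *accusation*. A *check-naming* judge names a check, and the accusation is *valid* if that check fails. An *agent-naming* judge names an agent, and the accusation is valid if the agent belongs to a failing check. The judge is *$\alpha$-accurate* if each accusation is valid with probability at least $\alpha$, conditionally on the whole past and the current build. It is otherwise arbitrary and may read every draft.

Blaming the implementer for a broken agreement is thus a valid accusation of an agent. Naming a check is the stronger form of feedback, since any of its members can be taken as the accused agent.

**Objective.** The coordinator may request drafts, store them, and submit any combination. It observes the outcome and the accusation, and it wants a successful build after few submissions. It does not know the sets $B_e$. Our upper bounds never inspect a draft, while our lower bounds allow the coordinator to read them all.

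**Why repetition does not help.** Several checks may fail at once, and $\alpha$ may be below $1/2$. The most frequent answer to a repeated query can therefore be false. Moreover, the coordinator is never told which accusations were valid.

## 3 BSR: BUDGETED-SUSPICION REPAIR

BSR makes no attempt to decide whether an accusation is true. It records all of them, caps the total suspicion at what the load allows, and submits builds in which nobody is very suspect. It has a step size $\eta\in(0,1)$ and a tolerance $\tau>0$.

### 3.1 POOLS AND BUDGETS

Draw a pool of $N$ drafts per agent, so that a build is a vector $y\in[N]^n$. Let $\mathcal E$ be the family of all nonempty sets of at most $r$ agents. For each $e\in\mathcal E$, keep a table $w_e:[N]^e\to(0,\infty)$, initially equal to $\eta n^{1-|e|}$. For each agent $i$ and size $s$, impose the *budget*

$$\sum_{e\ni i,\ |e|=s}\ \sum_{z\in[N]^e}w_e(z)\le(\kappa_s+\eta)N^s. \tag{1}$$

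The initial tables satisfy every budget.

### 3.2 CHOOSING A BUILD

Put $f_e=w_e/\tau$ and run the following procedure, with the coordinates of $y$ independent and uniform.

> **SELECT.** Sample $y$. While some agent $i$ has $\sum_{e\ni i}f_e(y_e)\ge1$, take the least such $i$, pick $e\ni i$ with probability proportional to $f_e(y_e)$, and resample the coordinates in $e$.

SELECT calls neither the agents nor the judge. BSR submits its output, which satisfies

$$\sum_{e\ni i}w_e(y_e)<\tau\qquad\text{for every agent } i. \tag{2}$$

### 3.3 RECORDING AN ACCUSATION

An accusation of agent $i$ *charges* every $e\ni i$, and an accusation of a check charges that check alone. For each charged $e$, multiply the entry $w_e(y_e)$ by $1+\eta$. Then pass once through the budgets. Whenever one is exceeded, scale all its entries by a common factor so that it holds with equality. Scaling only lowers entries, so every budget holds after the pass.

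## 4 ANALYSIS: HOW ACCURATE THE JUDGE MUST BE

All proofs are in Appendix A. We begin with the natural repair rule.

**Proposition 1 (Redoing the accused work).** *Let $0<p<1$ and $0<\alpha<\sqrt p/3$. There are constants $C,c>0$ and, for each $n$ divisible by four, a team of load $(0,p)$ and an $\alpha$-accurate check-naming judge with the following property. The rule that starts from fresh drafts and redrafts the members of each accused check succeeds within $T$ submissions with probability at most $CTe^{-cn}$.*

False accusations let the judge re-roll selected drafts until they conflict. The next theorem shows that accuracy just above $4p$ is enough for the same teams. Define

$$\alpha^\star(\kappa)=\inf_{0<h<1}\ \frac1{1-h}\sum_{s=1}^r\kappa_s h^{1-s}. \tag{3}$$

For $r=2$, the expression is $\frac{\kappa_1+\kappa_2}{1-h}+\frac{\kappa_2}{h}$, so $\alpha^\star=(\sqrt{\kappa_2}+\sqrt{\kappa_1+\kappa_2})^2$.

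**Theorem 1 (The repair threshold).** *Fix $r$ and $\kappa$, and let $n\ge2$ and $0<\delta\le1/2$.*

1. ***A judge cannot stay accurate while the team keeps failing.*** *Let $\alpha^\star(\kappa)<\beta\le1$. BSR can be tuned from $n,\Delta,\kappa,\beta,\delta$ alone so that, for every team of load $\kappa$, the following holds with probability at least $1-\delta$ over the pools. For every sequence of accused agents and every $T$, the number $V_T$ of valid accusations among the first $T$ satisfies*
$$V_T\le\beta T+C\Delta^r n\log^{r+1}(n/\delta),$$
*where $C=C(r,\kappa,\beta)$. BSR uses at most $C\Delta\log(n/\delta)$ drafts per agent. Each submission takes expected time polynomial in $n$, $\Delta$ and $\log(1/\delta)$.*

2. ***Above the threshold.*** *If $\alpha>\alpha^\star(\kappa)$, then for every team of load $\kappa$ and every $\alpha$-accurate agent-naming judge, BSR succeeds within $C\Delta^r n\log^{r+1}(n/\delta)$ submissions with probability at least $1-\delta$, where $C=C(r,\kappa,\alpha)$.*

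3. ***Below the threshold.*** *If $0<\alpha<\min\{\alpha^\star(\kappa),1\}$, there are constants $\Delta$ and $c>0$ and, for all large $n$, a workflow with the following property. For every coordinator, even one that knows the workflow, some team of load $\kappa$ on it and some $\alpha$-accurate check-naming judge make the probability of success within $T$ submissions at most $Te^{-cn}$. With a $1$-accurate judge, a single coordinator repairs all these teams in $O(n)$ expected submissions.*

Part 1 assumes nothing about the judge. It therefore also covers a deterministic judge that repeats its mistakes, provided its fraction of valid accusations over the run stays bounded above $\beta$.

The formula prices the two kinds of failure differently. Individual errors alone require $\alpha>\kappa_1$, which amounts to beating a random accusation. Broken agreements alone require $\alpha>4\kappa_2$, although a random accusation on a fresh build is valid with probability at most $\kappa_2$. A judge can thus be almost four times better than chance and still leave repair exponentially slow.

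To treat a specific workflow, we need two standard regions. Call a set $I$ of checks *independent* if its members are pairwise disjoint, and write $q^I=\prod_{e\in I}q_e$.

**Definition 3 (Local lemma regions).** A vector $q\in[0,\infty)^H$ is *avoidable* if every team on $H$ with finite draft spaces and $\Pr(e\text{ fails})\le q_e$ has a successful build. It lies in *Shearer's region* if

$$Z_A(q):=\sum_{I\subseteq A\text{ independent}}(-1)^{|I|}q^I>0\qquad\text{for every }A\subseteq H.$$

**Lemma 1 (Weighted local lemma).** *Let $y_1,\dots,y_n$ be independent, and let $f_e\ge0$ be a function of $y_e$ for each $e\in H$. Suppose $(1+\eta)^2\,\mathbb Ef_e\le q_e$ for some $\eta>0$ and some $q$ in Shearer's region. Then SELECT performs at least $t$ resamplings with probability at most $(1+1/\eta)^n(1+\eta)^{-t}$.*

The ordinary local lemma and Markov's inequality would make each $f_e$ smaller than one. Under the same condition, Lemma 1 makes the *sum* of the $f_e$ around every agent smaller than one. This is why the coordinator need not know which of an agent's checks has failed.

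**Theorem 2 (Exchange rate for a known workflow).** *Let the coordinator know $H$ and bounds $p_e\ge p_{\min}>0$ on the failure probabilities.*

1. ***Linear repair.*** *Suppose $0<\beta<\alpha$ and $p/\beta$ is avoidable. Then some coordinator, not necessarily efficient, succeeds against every $\alpha$-accurate check-naming judge with at most $Cn$ submissions and drafts in expectation. Here $C=C(r,\Delta,\alpha,\beta,p_{\min})$. If $p/\beta$ lies in Shearer's region, the same bound holds for agent-naming judges, and submission $t$ takes expected time polynomial in $n$ and $t$.*

2. ***Exponential repair.*** *Suppose $0<\alpha<\beta<1$ and $p/\beta$ is not avoidable. Take any workflow containing $m$ agent-disjoint copies of $H$. For every coordinator, some team and some $\alpha$-accurate check-naming judge make the probability of success within $T$ submissions at most $Te^{-2(\beta-\alpha)^2m}$. The team obeys the bounds $p$ on each copy, and its other checks never fail. With a $1$-accurate judge, $O(m)$ expected submissions suffice, with a constant depending on $H$ and $\beta$.*

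**Corollary 1 (Competence, compatibility and number of partners).** *Suppose the checks are the vertices and edges of a known graph of maximum degree at most $d$, where $d\ge2$. Vertex checks fail with probability at most $\varepsilon>0$, and edge checks with probability at most $p>0$. Put*

$$\theta=\big(\sqrt{(d-1)p}+\sqrt{(d-1)p+\varepsilon}\big)^2 .$$

*If $\alpha>\theta$, then $O(n)$ expected submissions suffice against every $\alpha$-accurate agent-naming judge. If $0<\alpha<\min\{\theta,1\}$, then $e^{\Omega(n)}$ are needed in the worst case on every $d$-regular graph whose girth exceeds a constant, even with a check-naming judge.*

In the parameters of Anonymous (2027), competence $a$ and compatibility $k$ give $\varepsilon=1-a$ and $p=a^2(1-k)$. For $a=0.9$ and $k=0.95$, the threshold is about $0.33$ with two partners per agent and about $0.67$ with four. With six partners it is exactly $1$.

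## 5 DISCUSSION

The results rest on three assumptions: drafts are independent, old drafts can be reused, and the pass/fail signal is reliable. They fit parallel work under version control. They do not cover pipelines in which each agent reads its predecessor's output.

The lower bounds are worst-case statements. A judge whose errors are independent of the work may do better, so there is no conflict with the estimation theorem of Anonymous (2027). Our constants grow as $\alpha$ approaches the threshold, and we report no experiments.

One gap remains. For a particular workflow whose avoidable region exceeds Shearer's, we do not know whether naming an agent is as useful as naming a check between the two boundaries. In the worst case over workflows of a given load, Theorem 1 shows that the two have the same threshold.

## REFERENCES

D. Achlioptas, F. Iliopoulos, and N. Vlassis. Stochastic control via entropy compression. *ICALP*, 2017. arXiv:1607.06494.

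Anonymous. Predictive coordination of LLM agents via semantic failure attribution. Submitted to *ICLR*, 2027.

X. Bei, N. Chen, and S. Zhang. On the complexity of trial and error. *STOC*, 2013.

P. Csikvári and Z. L. Nagy. The density Turán problem. *Combinatorics, Probability and Computing*, 2012.

D. G. Harris and A. Srinivasan. The Moser–Tardos framework with partial resampling. *Journal of the ACM*, 2019. arXiv:1406.5943.

K. He, L. Li, X. Liu, Y. Wang, and M. Xia. Variable version Lovász Local Lemma: Beyond Shearer's bound. *FOCS*, 2017.

O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 1972.

M. Herbster and M. K. Warmuth. Tracking the best linear predictor. *Journal of Machine Learning Research*, 2001.

A. Khatua et al. CooperBench: Why coding agents cannot be your teammates yet. arXiv:2601.13295, 2026.

K. Kolipaka and M. Szegedy. Moser and Tardos meet Lovász. *STOC*, 2011.

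K. Kolipaka, M. Szegedy, and Y. Xu. A sharper local lemma with improved applications. *RANDOM*, 2012.

S. Li, D. R. Jiang, and J. Li. Constraint tree exploration for learning from language feedback. arXiv:2610.09107, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

Z. Luan et al. Repair or resample? Rethinking failure debugging in LLM multi-agent systems. arXiv:2608.25920, 2026.

R. A. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *Journal of the ACM*, 2010.

J. B. Shearer. On a problem of Spencer. *Combinatorica*, 1985.

W. Xu, A. Nie, R. Zheng, A. Modi, A. Swaminathan, and C.-A. Cheng. Formalizing learning from language feedback with provable guarantees. *ICML*, 2026. arXiv:2506.10341.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

Take $m=n/4$ disjoint paths on four agents, with one check per edge. The outer checks never fail. Each middle agent's draft is *odd* with probability $s=\sqrt p$ and *even* otherwise. The middle check fails when both its drafts are odd.

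Let $F$ be the number of failing paths. Call a path *half-odd* if exactly one of its middle drafts is odd. If $F=m$, the judge names a failing check. If $0<F<m$, it does so with probability $\alpha$. With the remaining probability, it picks an even middle draft, on a half-odd path if one exists, and names the outer check containing it.

Put $\Psi=2F+\mathbf 1\{\text{some path is half-odd}\}$. A valid accusation lowers $\Psi$ by at most $2$. A false one never lowers $\Psi$, and with probability $s$ raises it by at least $1$. Since $(1-\alpha)s-2\alpha\ge s-3\alpha>0$, some $\lambda>0$ satisfies

$$\alpha e^{2\lambda}+(1-\alpha)(1-s+se^{-\lambda})\le1 .$$

Thus $e^{-\lambda\Psi}$ does not increase in expectation when $0<F<m$. When $F=m$, the next value of $\Psi$ is at least $2m-2$. Freezing the process at success gives

$$\mathbb Ee^{-\lambda\Psi_t}\le(1-p+pe^{-2\lambda})^m+te^{-\lambda(2m-2)} .$$

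Success implies $\Psi\le1$, so Markov's inequality finishes the proof. □

### A.2 PROOF OF LEMMA 1

For an independent set $I$, let $\Gamma(I)$ be the set of checks meeting a member of $I$. A *stable sequence* is a sequence $(I_1,\dots,I_k)$ of nonempty independent sets with $I_{j+1}\subseteq\Gamma(I_j)$. Its *size* is $\sum_j|I_j|$.

Give each resampling step a level, equal to one plus the highest level of an earlier step whose check meets its own, or to $1$ if there is no such step. Grouping the first $t$ steps by level yields a stable sequence of size $t$.

*Step 1: a given stable sequence arises with probability at most $\prod_j\prod_{e\in I_j}\mathbb Ef_e$.* Draw in advance an independent table $y_i^{(0)},y_i^{(1)},\dots$ of the successive values of each coordinate. A *cell* is a check together with one table index for each of its members. Its *value* is $f_e$ evaluated at those entries.

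Steps involving the same agent have increasing levels. So, if the sequence arises, the step for $e\in I_j$ occurs when each $i\in e$ has index equal to the number of sets among $I_1,\dots,I_{j-1}$ that cover $i$. The sequence therefore determines a list of $t$ cells, and these use pairwise disjoint table entries.

Condition on the table. A step at agent $i$ *offers* the current cell of every $e\ni i$ and *picks* one of them. The offered values sum to at least one, so each cell is picked with probability at most its value. Whichever cell is picked, the index of $i$ advances. Hence no cell is offered twice.

Assign each listed cell a factor: its value until it is offered, and afterwards $1$ if it was picked and $0$ if not. The product of the factors is a nonnegative supermartingale:

- if a step offers no listed cell, the product is unchanged;
- if it offers exactly one, that factor does not increase in expectation;
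- if it offers two or more, the product becomes zero.

If the sequence arises, the product equals $1$ after $t$ steps. Its conditional probability is therefore at most the product of the listed values. These values are independent, and taking expectations proves the claim.

*Step 2: a lower bound on $Z$.* Put $\lambda=1/(1+\eta)$ and $u=\lambda q$. Let $U$ contain each agent independently with probability $\lambda$. For $A\subseteq H$, let $A_U$ consist of the checks in $A$ whose least member lies in $U$. Disjoint checks have distinct least members, so

$$Z_A(u)=\mathbb E\,Z_{A_U}(q)\ge\Pr(U=\emptyset)=(1+1/\eta)^{-n}.$$

*Step 3: summing over sequences.* This step follows Kolipaka & Szegedy (2011). All sums are over independent sets. Define $g(J)=u^JZ_{H\setminus\Gamma(J)}(u)/Z_H(u)\ge0$, so that $g(\emptyset)=1$. Expanding gives

$$Z_H(u)\,g(J)=\sum_{I\supseteq J}(-1)^{|I\setminus J|}u^I .$$

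Summing over $J\subseteq A$ cancels every $I$ that contains a check of $A$. Hence $\sum_{J\subseteq A}g(J)=Z_{H\setminus A}(u)/Z_H(u)$. In particular,

$$g(I)=u^I\sum_{J\subseteq\Gamma(I)}g(J),\qquad \sum_Ig(I)=\frac1{Z_H(u)} .$$

By induction on $k$, the first identity shows that the stable sequences of length at most $k$ starting with $I$ have total weight $\sum\prod_ju^{I_j}\le g(I)$. By the second, all stable sequences together have weight at most $1/Z_H(u)$.

Since $\mathbb Ef_e\le\lambda u_e$, Step 1 bounds the probability of at least $t$ steps by $\lambda^t/Z_H(u)$. Step 2 completes the proof. □

### A.3 THREE AUXILIARY LEMMAS

The first is a standard type of criterion; compare Kolipaka et al. (2012).

**Lemma 2 (Load criterion).** *If $0<h<1$ and $\sum_{e\ni i}q_eh^{1-|e|}\le1-h$ for every $i$, then $q$ lies in Shearer's region.*

*Proof.* Fix a family $A$ of checks. For $U\subseteq[n]$, put $z(U)=Z_{\{e\in A:\,e\subseteq U\}}(q)$. Then $z(\emptyset)=1$, and for $i\in U$,

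$$z(U)=z(U\setminus i)-\sum_{e\in A:\ i\in e\subseteq U}q_e\,z(U\setminus e). \tag{4}$$

We show by induction on $|U|$ that $z(U)\ge h\,z(U\setminus i)>0$. Applying the induction hypothesis $|e|-1$ times gives $z(U\setminus e)\le h^{1-|e|}z(U\setminus i)$. Substituting in (4) proves the claim. □

Call a table entry $(e,z)$ *bad* if $e\in H$ and $e$ fails on the drafts indexed by $z$. Let $b_e(z)$ be the indicator of this event, and define

$$\Phi=\sum_{e,z}\big(w_e(z)-b_e(z)-b_e(z)\ln w_e(z)\big).$$

Every term is nonnegative. In the next lemma, a budget is any set of entries together with a cap on their sum.

**Lemma 3 (Accounting).** *Fix the pools, and suppose that the number of bad entries in each budget is at most its cap. Consider any sequence of updates from Section 3.3, starting at potential $\Phi_0$. Let $M$ count the multiplications by $1+\eta$ that are applied to bad entries. Let $S$ be the sum, over all multiplications by $1+\eta$, of the entry's value just beforehand. Then*

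$$M\le(1+\eta)S+2\Phi_0/\eta .$$

*Proof.* Multiplying an entry $w$ by $1+\eta$ changes $\Phi$ by $\eta w-b\ln(1+\eta)$.

Suppose a budget with cap $\Lambda$ is scaled by $\rho<1$. Its sum falls from $\Lambda/\rho$ to $\Lambda$, and it has at most $\Lambda$ bad entries. So $\Phi$ changes by at most $\Lambda\big(1-1/\rho+\ln(1/\rho)\big)\le0$.

Since $\Phi\ge0$ throughout, $M\ln(1+\eta)\le\eta S+\Phi_0$. Finally, $\ln(1+\eta)\ge\eta/(1+\eta)$ and $\eta<1$. □

The last lemma is a tree construction in the style of Shearer (1985) and Csikvári & Nagy (2012). Fix $D_1=1$ and integers $D_2,\dots,D_r\ge0$. Let $H_0$ be a single agent, its root, with no checks. In $H_{t+1}$, the root lies in $D_s$ checks of size $s$ for each $s$. The other members of these checks are the roots of disjoint copies of $H_t$.

**Lemma 4 (Blocking trees).** *Give every check of size $s$ the rate $q_s\ge0$. If $\rho:=\alpha^\star(D_1q_1,\dots,D_rq_r)>1$, then for some $t$ these rates are not avoidable on $H_t$.*

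*Proof.* We construct finite teams on $H_t$ that respect the rates. Each comes with a set $F_t$ of root drafts, of probability $h_t$, such that every successful build has its root draft in $F_t$. All drafts will have positive probability. Start with $h_0=1$.

Suppose $h_t>0$. For each check $e$ of size $s$ at the new root, reserve a set $P_e$ of root drafts with probability at most $q_sh_t^{1-s}$. Choose the root's draft space so that these sets are disjoint and have total probability

$$1-h_{t+1}=\min\Big\{1,\ \sum_sD_sq_sh_t^{1-s}\Big\}.$$

Let $F_{t+1}$ be the remaining drafts. Declare that $e$ fails when the root draft lies in $P_e$ and every other member's draft lies in its copy of $F_t$. This has probability at most $q_s$. In a successful build, all child roots lie in their copies of $F_t$, so the new root lies in $F_{t+1}$.

Some $D_sq_s$ is positive, so $h_1<1$. By (3), $1-h_{t+1}\ge\min\{1,\rho(1-h_t)\}$ whenever $0<h_t<1$. Hence $h_t=0$ for some $t$, and that team has no successful build. □

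### A.4 PROOF OF THEOREM 1

**Part 1.** By (3), we can choose $h,\eta\in(0,1)$, depending only on $\kappa$ and $\beta$, with

$$(1+\eta)^3\sum_s(\kappa_s+\eta)h^{1-s}\le\beta(1-h). \tag{5}$$

In particular, $\kappa_s+\eta\le1$. Set $\tau=\beta/(1+\eta)$ and $N=\lceil4\Delta\eta^{-2}\ln(rn/\delta)\rceil$.

*SELECT terminates quickly.* Put $q_e=(1+\eta)^2\,\mathbb Ew_e/\tau$, where the expectation is over uniform indices. By (1) and (5), $q$ satisfies the hypothesis of Lemma 2 on $\mathcal E$. Lemmas 1 and 2 use no degree bound, so SELECT takes $O(n)$ steps in expectation. The tables have at most $r(nN)^r$ entries, which gives the time bound.

*The true failures fit the budgets.* Fix $i$ and $s$. Let $G(x)\in[0,\Delta]$ count the failing checks of size $s$ that contain $i$. On a fresh build, $\mathbb EG\le\kappa_s$. Let $L$ be the average of $G$ over all $N^n$ builds from the pools. Then budget $(i,s)$ has exactly $LN^s$ bad entries.

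Identify $[N]$ with $\mathbb Z_N$. For $v\in\mathbb Z_N^n$, let $S_v$ be the sum of $G$ over the builds $v+(t,\dots,t)$ with $t\in\mathbb Z_N$. These $N$ builds share no draft, so they are independent. Also, $NL$ is the average of $S_v$ over $v$. With $\lambda=\eta/2$, convexity gives

$$\mathbb Ee^{\lambda NL/\Delta}\le\mathbb Ee^{\lambda S_0/\Delta}\le\exp\big(N\kappa_s(e^\lambda-1)/\Delta\big)\le\exp\big(N\kappa_s(\lambda+\lambda^2)/\Delta\big).$$

Therefore

$$\Pr(L>\kappa_s+\eta)\le e^{-N\eta^2/(4\Delta)}\le\delta/(rn).$$

By a union bound, the hypothesis of Lemma 3 holds with probability at least $1-\delta$. This event depends only on the pools.

*Counting valid accusations.* On this event there are at most $rnN^r$ bad entries. The initial entries sum to at most $rnN^r$, and each is at least $\eta n^{1-r}$. So

$$\Phi_0\le rnN^r\big(1+\ln(n^{r-1}/\eta)\big).$$

Each valid accusation multiplies at least one bad entry, so $V_T\le M$. By (2), $S\le\tau T$. Lemma 3 gives $V_T\le\beta T+2\Phi_0/\eta$, which is the claimed bound.

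**Part 2.** Apply Part 1 with $\beta=(\alpha+\alpha^\star(\kappa))/2$ and $\delta/2$, and let $R$ be its additive term. Let $\xi_t$ indicate that accusation $t$ is valid, and set $\xi_t=1$ from the first successful submission onward. Each $\xi_t$ has conditional mean at least $\alpha$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_{t\le T}\xi_t\ge\alpha T-\sqrt{T\ln(2/\delta)/2}.$$

On the event of Part 1, if the first $T$ submissions all fail, the left side is at most $\beta T+R$. The two bounds are incompatible once

$$T>\frac{2R}{\alpha-\beta}+\frac{2\ln(2/\delta)}{(\alpha-\beta)^2}.$$

**Part 3.** Choose $\beta$ with $\alpha<\beta<\min\{\alpha^\star(\kappa),1\}$, and an integer $D$ with $\frac D{D+1}\alpha^\star(\kappa)>\beta$. Put $p_1=\kappa_1$. For $s\ge2$, put $D_s=D$ and $p_s=\kappa_s/(D+1)$.

An agent of $H_t$ lies in at most one check of size one, and in at most $D+1$ checks of each larger size. So a team obeying the bounds $p$ has load $\kappa$ and bounded degree. Since $\alpha^\star$ is monotone and homogeneous of degree one, Lemma 4 applies to $q_s=p_s/\beta$. It gives a fixed $H_t$, with $n_0$ agents say, on which $p/\beta$ is not avoidable.

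Take $m=\lfloor n/n_0\rfloor$ disjoint copies and leave the other agents without checks. Now apply Part 2 of Theorem 2. Its proof below uses neither Theorem 1 nor positivity of the $p_e$. □

### A.5 PROOF OF THEOREM 2

**Part 1.** Choose $\eta\in(0,1)$ with $\beta':=(1+\eta)^4\beta<\alpha$. Put $\tau=(1+\eta)^3\beta$ and $\bar p_e=(1+\eta)p_e$. Either hypothesis forces $p_e<\beta$, so $\bar p_e<1$.

Run BSR with $\mathcal E=H$ and one budget per check, which requires the mean of $w_e$ to be at most $\bar p_e$. Builds are chosen as follows.

- If $p/\beta$ lies in Shearer's region, use SELECT. Lemma 1 applies because $(1+\eta)^2\,\mathbb Ew_e/\tau\le p_e/\beta$.
- If $p/\beta$ is avoidable and the judge names checks, search exhaustively for a build with $w_e(y_e)<\tau$ for all $e$. One exists because Markov's inequality gives $\Pr(w_e\ge\tau)\le p_e/\beta$.

In both cases, the entries charged by any accusation sum to less than $\tau$.

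*Growing pools.* Let $c_i$ count the accusations so far that charged a check containing $i$. After $T$ accusations, $\sum_ic_i\le r\Delta T$. Put $Q=2^{r+1}$, and let agent $i$ have *rank* $\ell_i=\lfloor\log_Q(1+c_i)\rfloor$. On reaching rank $\ell$, including $\ell=0$, the agent's pool is replaced by $2^\ell$ fresh drafts. Every table $w_e$ with $e\ni i$ is then reset to the constant $\bar p_e$.

A *phase* of $e$ is a period between resets of its table. It is *good* if at most a fraction $\bar p_e$ of the entries are bad. Let $\ell_e$ be the highest rank in $e$ after $T$ accusations. Check $e$ has had at most $r\ell_e+1$ phases. In each good phase, its table starts with potential at most

$$2^{r\ell_e}\,\bar p_e\big(1+\ln(1/\bar p_e)\big)\le2^{r\ell_e}.$$

Let $U_e$ count the accusations that charge $e$ outside good phases. Applying Lemma 3 to each table in each good phase and summing gives

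$$V_T\le\beta'T+\frac2\eta\sum_e(r\ell_e+1)2^{r\ell_e}+\sum_eU_e. \tag{6}$$

*The cost of resets.* For each $\zeta>0$ there is $C_\zeta$ with $(r\ell+1)2^{r\ell}\le\zeta Q^\ell+C_\zeta$ for all $\ell\ge0$. Assign each check to a member of highest rank and use $Q^{\ell_i}\le1+c_i$. This gives

$$\sum_e(r\ell_e+1)2^{r\ell_e}\le\zeta r\Delta^2T+\Delta(\zeta+C_\zeta)n .$$

Choose $\zeta$ so that the middle term of (6) is at most $(\alpha-\beta')T/2+O(n)$.

*The cost of phases that are not good.* For the analysis, draw the pools of all ranks in advance, revealing each only when it is used. Let $\sigma_e$ be the least $\ell$ such that every choice of ranks at least $\ell$ for the members of $e$ gives a good phase. An accusation that charges $e$ raises the counter of every member of $e$. Hence $U_e\le Q^{\sigma_e}$.

Consider a choice of ranks that is not good. Starting from $\Pr(e\text{ fails})\le p_e$, replace each member's law by the empirical law of its pool, in increasing order of rank. The final value exceeds $(1+\eta)p_e$. So some replacement raises the value by more than $\gamma:=\eta p_{\min}/r$.

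Such a replacement is specified by its agent, that agent's rank $k$, and the status of each other member, which is either unreplaced or of rank at most $k$. For a given $k$, there are at most $r(k+2)^{r-1}$ possibilities. Conditionally on the other pools, the increase is a centered mean of $2^k$ independent $[0,1]$-valued variables. Hoeffding's inequality yields

$$\Pr(\sigma_e>\ell)\le\sum_{k\ge\ell}r(k+2)^{r-1}\exp(-2^{k+1}\gamma^2).$$

This tail is doubly exponential in $\ell$, so $\mathbb EQ^{\sigma_e}=O(1)$.

*Conclusion.* There are at most $\Delta n$ checks. Thus (6) gives $V_T\le\frac{\alpha+\beta'}2T+W$, where $W$ does not depend on $T$ and $\mathbb EW=O(n)$.

Let $F$ be the total number of failed submissions. Accuracy gives $\mathbb EV_{\min(F,t)}\ge\alpha\,\mathbb E\min(F,t)$ for every $t$. Combining the two bounds and letting $t\to\infty$ yields

$$\mathbb EF\le\frac{2\,\mathbb EW}{\alpha-\beta'}=O(n).$$

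Agent $i$ uses fewer than $2^{\ell_i+1}\le2(1+c_i)$ drafts, so the expected number of drafts is also $O(n)$. After $t$ accusations, each table has at most $1+t$ entries. With Lemma 1, this gives the time bound.

**Part 2.** Since $p/\beta$ is not avoidable, there are finite independent variables $z_i$ and *decoy* events $A_e$, each depending on $z_e$, such that $\Pr(A_e)\le p_e/\beta$ and every assignment satisfies some $A_e$. Place an independent copy of this system on each copy of $H$.

*The teams.* Agent $i$'s draft is $(z_i,u_i)$, where $u_i$ is independent and uniform on $\mathbb R/\mathbb Z$. Agents outside the copies have a constant draft. Let $o(e)$ be the least member of $e$. For a secret vector $\omega\in(\mathbb R/\mathbb Z)^n$, declare that a check $e$ in a copy fails when

$$z_e\in A_e\qquad\text{and}\qquad u_{o(e)}+\omega_{o(e)}\in[0,\beta).$$

For every $\omega$, this has probability at most $p_e$. The law of the drafts does not depend on $\omega$.

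*The judge.* For a build $x$, let $e_k(x)$ be the first check of copy $k$, in a fixed order, whose decoy event holds. Call $x$ *revealing* if fewer than $\alpha m$ of the checks $e_1(x),\dots,e_m(x)$ fail. Every successful build is revealing.

On a build that is not revealing, the judge names $e_k(x)$ for a uniformly random $k$. On a revealing build that fails, it names a failing check. For every $\omega$, this judge is $\alpha$-accurate.

*The bound.* Draw $\omega$ uniformly. For a fixed $x$, the checks $e_k(x)$ do not depend on $\omega$, and their least members are distinct. The number of them that fail is therefore $\mathrm{Bin}(m,\beta)$. By Hoeffding's inequality, $x$ is revealing with probability at most $e^{-2(\beta-\alpha)^2m}$.

Consider a dummy run in which every submission is declared a failure and a uniformly random $e_k(x)$ is named. Its builds are independent of $\omega$. So one of its first $T$ builds is revealing with probability at most $Te^{-2(\beta-\alpha)^2m}$.

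Under shared randomness, the real and dummy runs submit the same builds up to and including the first revealing one. The real run can succeed only on a revealing build. The claimed bound thus holds on average over $\omega$, and hence for some $\omega$.

*A perfect judge.* After each accusation, redraft the whole accused copy. If $H$ has $n_0$ agents, a fresh copy passes all its checks with probability at least $(1-\beta)^{n_0}$. A copy that passes is never accused again. The expected number of submissions is therefore at most $1+m(1-\beta)^{-n_0}$. □

### A.6 PROOF OF COROLLARY 1

Note that $\theta=\alpha^\star(\varepsilon,(d-1)p)$. The infimum in (3) is attained at $h=\sqrt{(d-1)p/\theta}\in(0,1)$.

*Upper bound.* Take $\theta<\beta<\alpha$. Then

$$1-\frac\varepsilon\beta-\frac{(d-1)p}{\beta h}>h\qquad\text{and}\qquad h^2>\frac p\beta. \tag{7}$$

We show that the rates $\varepsilon/\beta$ and $p/\beta$ lie in Shearer's region, using the induction of Heilmann & Lieb (1972). Fix a family $A$ of checks and define $z$ as in Lemma 2. We claim that $z(U)>0$ for all $U$, and that $z(U)\ge h\,z(U\setminus i)$ whenever $i\in U$ has at most $d-1$ neighbors in $U$.

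Induct on $|U|$. A neighbor $j$ of $i$ has at most $d-1$ neighbors in $U\setminus i$. Hence $z(U\setminus\{i,j\})\le z(U\setminus i)/h$. If $i$ has $k$ neighbors in $U$, then (4) gives

$$\frac{z(U)}{z(U\setminus i)}\ge1-\frac\varepsilon\beta-\frac{kp}{\beta h}.$$

By (7), this exceeds $h$ when $k\le d-1$, and it exceeds $h-p/(\beta h)>0$ when $k=d$. The claim follows, and Part 1 of Theorem 2 applies.

*Lower bound.* Take $\alpha<\beta<\min\{\theta,1\}$. Apply Lemma 4 with $D_2=d-1$, $q_1=\varepsilon/\beta$ and $q_2=p/\beta$, for which $\rho=\theta/\beta>1$. It gives a tree $H_t$ of constant depth on which these rates are not avoidable.

A $d$-regular graph of girth greater than $2t$ contains a copy of this tree rooted at any vertex. Choosing roots greedily at pairwise distance greater than $2t$ gives at least $n/(d+1)^{2t}$ disjoint copies. Part 2 of Theorem 2 completes the proof. □
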